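# SPriFed-OMP Revisited: A Short Proof and a Correction of the Sparse Basis Recovery Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the support of a sparse linear model is harder when the samples belong to clients who require differential privacy. Mulay and Lin proposed the federated algorithm *SPriFed-OMP* for this task. Their main theorem asserts that it succeeds with roughly $\sqrt p$ samples in dimension $p$. However, its proof is long, and its sample-size condition ignores the weakest coefficient of the model. In this work, we show that the theorem is false as printed, and we give a short proof of a corrected version. The correction replaces one factor of the sparsity $s$ by an explicit signal parameter $K$. Whenever $K\le s$, our result contains the printed theorem with its original constants. For every fixed signal and $p\to\infty$, our sample size is optimal for this algorithm within a factor of $4\sqrt2$. The proof combines one deterministic inequality with a leave-one-out argument, and its only concentration tool is the scalar Gaussian tail bound.

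## 1 Introduction

In many regression problems, the number of features $p$ far exceeds the number of samples $n$, but only $s$ features affect the response. Orthogonal Matching Pursuit (OMP) looks for these features one at a time. It fits a model on the features found so far, and then adds the feature most correlated with the residual.

In Federated Learning (FL) with Differential Privacy (DP), the server sees these correlations only through added noise. Mulay and Lin (2024) designed *SPriFed-OMP* for this setting. Their main result (Theorem 7) claims exact support recovery under the Restricted Isometry Property (RIP). Their proof expands a noisy matrix inverse by the Woodbury identity and obtains five noise terms. Each term receives its own lemma, and these lemmas rest on estimates for the extreme singular values of random matrices.

Unfortunately, the statement cannot be proved in its printed generality. One coefficient may be made arbitrarily small without changing the required sample size, and privacy noise then hides that coefficient. Theorem 2 below gives counterexamples with bounded data and $p\gg n$.

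In this work, we prove the theorem for the same algorithm with a corrected sample size (Theorem 1). The other two conditions become weaker, and the failure probability becomes smaller. Two observations keep the proof short. First, we never solve the noisy normal equations. We use them only to see that the gradient is small on the selected features. Second, the noise attached to a feature has no influence on the run until that feature is selected. Together, these observations remove the inverse expansion, the projection matrices, the random matrix theory and the separate treatment of the first round.

### 1.1 Related Work

**Private sparse recovery:** The algorithms and the form of the theorem are due to Mulay and Lin (2024), and we know of no other proof of their result. Our references and corrections concern their arXiv text of February 2024; we have not compared the journal version. In the central DP model, Gu and Cai (2026) give upper and lower bounds on the signal strength needed for support recovery. Our lower bound concerns only *SPriFed-OMP*.

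**OMP under RIP:** Treating the gradient as an approximate copy of a sparse error vector is a standard idea (Needell and Tropp, 2009; Davenport and Wakin, 2010). Mo (2015) found the sharp threshold $1/\sqrt{s+1}$ for the isometry constant, and Wen et al. (2015) extended it to noisy responses. Their Lemma 1 is the closest predecessor of our Lemma 4. It concerns an exact least-squares fit and works with projected matrices. Lemma 4 allows an arbitrary fit and reaches the same threshold with the triangle and Cauchy–Schwarz inequalities.

**Auxiliary runs:** Tropp and Gilbert (2007) obtain independence by comparing OMP with a run restricted to the true features. We use their device for Theorem 2. For Theorem 1, we instead bar one feature at a time, which handles true and false features together. Leave-one-out runs are familiar from other iterative algorithms (Zhong and Boumal, 2018). None of the results above is assumed in our proofs.

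Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and Section 5 outlines the argument. Appendices A and B contain the complete proof of the main theorem, and Appendices C and D prove the other two results.

## 2 System Model

The data are $y=X\alpha+\epsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n)$. Each client holds one row. The support $S$ of $\alpha$ has known size $s$, with $1\le s<p$, and we put $a=\min_{j\in S}|\alpha_j|$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $[l]=\{1,\dots,l\}$. A set in a subscript selects coordinates of a vector or columns of $X$.

**Assumption 1 [RIP].** The matrix $X/\sqrt n$ has Restricted Isometry Constant (RIC) $\zeta<1$ of order $s+1$. Thus
$$\|X_T^\top X_T/n-I\|\le\zeta\qquad\text{whenever }|T|\le s+1 .$$

This is the normalization used in the proofs of Mulay and Lin. They also assume bounded data, which is needed for privacy. We study accuracy only, and our recovery theorems do not need boundedness.

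## 3 The *SPriFed-OMP* Algorithm

We restate Algorithms 1–3 of Mulay and Lin, dividing every aggregate by $n$. As in their description, the algorithm stops after $s$ selections. The privacy parameters $\mu_p,\mu_s>0$ determine two noise levels,
$$\tau=\frac{\sqrt p}{n\mu_p},\qquad \rho=\frac{\sqrt s}{n\mu_s}.$$

Each secure aggregation adds a fresh Gaussian, so all the noise can be drawn in advance. Let $Z\in\mathbb R^{p\times s}$, with columns $Z_0,\dots,Z_{s-1}$. Let $h\in\mathbb R^{s-1}$, and let $N\in\mathbb R^{(s-1)\times(s-1)}$ be symmetric. Their entries are standard normal. Apart from the symmetry of $N$, they are independent of each other and of $\epsilon$.

Round $l=0,\dots,s-1$ starts with the selected features $A=(j_1,\dots,j_l)$ and has three steps.

1. **Fit.** Let $\tilde\alpha\in\mathbb R^p$ vanish outside $A$ and solve
$$\big(X_A^\top X_A/n+\rho N_{[l],[l]}\big)\tilde\alpha_A=X_A^\top y/n+\rho h_{[l]} .$$
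2. **Score.** Compute
$$\gamma=\big(X^\top y/n+\tau Z_0\big)-\sum_{m=1}^l\big(X^\top X_{j_m}/n+\tau Z_m\big)\tilde\alpha_{j_m}.$$
3. **Select.** Let $j_{l+1}$ maximize $|\gamma_j|$ over $j\notin A$, with ties going to the smallest index.

Almost surely, the fit exists and is unique for every possible $A$, because the determinant is a nonzero polynomial in the entries of $N$. The final refit does not affect the support, so we omit it.

**Two identities:** Define
$$r=X^\top(y-X\tilde\alpha)/n,\qquad w=(1,-\tilde\alpha_{j_1},\dots,-\tilde\alpha_{j_l},0,\dots,0)^\top\in\mathbb R^s,\qquad H=[\,h\ \ N\,].$$
Up to sign, $r$ is the exact least-squares gradient at the noisy fit. Steps 1 and 2 now read
$$r_A=-\rho\,(Hw)_{[l]},\qquad\qquad \gamma=r+\tau Zw. \tag{1}$$

### 3.1 The *SPriFed-OMP-GRAD* Algorithm

This variant (their Algorithm 4) keeps Steps 1 and 3. Its scores in round $l$ are $\gamma=r+B_C\tau Z_l$, where $B_C>0$ is a sensitivity multiplier. We allow $B_C$ to vary between rounds and let $B$ be a deterministic upper bound on it.

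## 4 Accuracy of Private Orthogonal Matching Pursuit

We first fix the constants. For $p_b\in(0,1)$, let
$$n_p=\frac{\sqrt{p\log(p/p_b)}}{\mu_p},\qquad n_s=\frac{s^{3/2}\sqrt{\log(s/p_b)}}{\mu_s},\qquad \kappa_\epsilon=\sigma_\epsilon\sqrt{2\log(2n/p_b)} .$$
Theorem 7 of Mulay and Lin claims recovery with probability $1-40(s+1)p_b$ under the conditions
$$n\ge\max\Big\{4c_1s\,n_p,\ 16c_2s\,n_s,\ \frac{4\sqrt{p\log(p-s)}}{\mu_p\|\alpha\|}\Big\},\quad \zeta\le\frac1{4(\sqrt s+1)},\quad \kappa_\epsilon\le\frac{a}{16c_3(\sqrt s+1)}. \tag{2}$$
Here $c_1,c_2,c_3\ge1$ are explicit factors that tend to $1$ as $n\to\infty$ and $\zeta\to0$. Their constant $\kappa_1$ is defined twice, and (2) follows the usage in their Appendix E. The counterexamples below work with either definition.

Our signal parameter is
$$K=\frac2a\sqrt{1+\|\alpha\|^2-a^2}.$$

**Theorem 1 [Sparse recovery of *SPriFed-OMP*].** *In the model of Section 2, assume:*

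1. *Sample size: $n\ge\max\{4K\,n_p,\ 16K\,n_s\}$.*
2. *RIC of order $s+1$: $\zeta\le\dfrac1{4\sqrt{s+1}}$.*
3. *Additive error: $\kappa_\epsilon\le a/16$.*

*Then SPriFed-OMP outputs $S$ with probability at least $1-(4s+1)p_b$.*

*Remark (Comparison with the printed theorem):* Conditions 2 and 3 always follow from (2), and Condition 1 follows from (2) when $K\le s$. For such signals, Theorem 1 proves the printed statement with no loss in any constant. For example, if $\|\alpha\|=1$ and the nonzero coefficients have equal magnitude, then $K=2\sqrt{2s-1}$. In this case we save a factor of order $\sqrt s$ in the sample size. The next result shows that the dependence on $K$ cannot be avoided for any signal.

**Theorem 2 [Necessity of the sample size].** *Fix $s$, the nonzero coefficients of $\alpha$, the parameters $\mu_p,\mu_s,p_b$, and a number $0<\theta<K/\sqrt2$. Let $p\to\infty$, with $n=\lceil\theta n_p\rceil$ and $0\le\sigma_\epsilon\le1$. There are matrices $X\in\{\pm1\}^{n\times p}$ with $\zeta\to0$. For any such matrices, the probability that SPriFed-OMP outputs $S$ tends to $0$.*

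*Remark (The printed theorem is false):* Suppose $K>4\sqrt2\max\{s,1/\|\alpha\|\}$. Take $\sigma_\epsilon=0$, $p_b<1/(40(s+1))$ and $4\max\{s,1/\|\alpha\|\}<\theta<K/\sqrt2$. Then (2) holds for all large $p$, yet the success probability tends to $0$.

A concrete case is $s=2$, $\alpha_S=(1/2,1/10)$ and $\theta=10$. Here $K=10\sqrt5$, and all entries of $X$ and $y$ lie in $[-1,1]$. The same failure occurs for positive $\sigma_\epsilon$ small enough to satisfy (2).

One place where the original proof loses this dependence is the combined inequality in its Appendix E. Noise bounds proved in terms of $\|\alpha\|$ are inserted there with the norm of the *unselected* coefficients, which is then cancelled.

Our argument also covers the gradient variant.

**Theorem 3 [Sparse recovery of *SPriFed-OMP-GRAD*].** *In the model of Section 2, assume:*

1. *Sample size: $n\ge4(\sqrt s+1)\,(3Bn_p/a+Kn_s)$.*
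2. *RIC of order $s+1$: $\zeta\le1/(\sqrt s+1)$.*
3. *Additive error: $\kappa_\epsilon\le a/(6(\sqrt s+1))$.*

*Then SPriFed-OMP-GRAD outputs $S$ with probability at least $1-(4s+1)p_b$.*

*Remark:* Conditions 2 and 3 follow from those of Theorem 8 of Mulay and Lin. We do not claim their sample-size condition, which has different constants and no term in $\mu_s$.

## 5 Proof Sketch of Theorems 1 and 3

Consider the first wrong selection, and let $u=\alpha-\tilde\alpha$ be the error of the current fit. Since $u$ is supported on $S$, RIP says that $r$ is close to $u$. Hence $r$ must be large somewhere on $S$ and small outside $S$.

However, the first identity in (1) makes $r$ small on the selected features. It is also small on the remaining true features, because they have just lost to a false one. Lemma 4 makes this conflict quantitative: a wrong selection requires privacy noise of size at least $g\|u\|$, where
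$$g=1-\sqrt{s+1}\,\zeta-2\kappa_\epsilon/a .$$
Lemma 5 bounds the noise by a multiple of $\|w\|$, which is in turn at most a multiple of $\|u\|$. The factor $\|u\|$ cancels, so we never need to estimate the accuracy of the fit.

## 6 Conclusion

We gave an elementary proof that *SPriFed-OMP* recovers the true basis. For a fixed signal, the rate $\sqrt{p\log p}$ announced by Mulay and Lin is correct, but its coefficient is of order $K/\mu_p$ rather than $s/\mu_p$. Our lower bound addresses only the term $Kn_p$. We leave open the best dependence on $s$ in the term $Kn_s$.

## A Useful Results for *SPriFed-OMP*

For $A\subsetneq S$ and a vector $\tilde\alpha$ supported on $A$, we write $R=S\setminus A$, $k=|R|\ge1$ and $u=\alpha-\tilde\alpha$. Since $u_R=\alpha_R$,
$$0<a\sqrt k\le\|u_R\|\le\|u\|. \tag{3}$$

**Lemma 4 [Cost of a wrong selection].** *Let $\tilde\alpha$ be any vector supported on $A\subsetneq S$, let $r=X^\top(y-X\tilde\alpha)/n$, and assume $\|\epsilon\|\le\sqrt n\,\kappa_\epsilon$. Suppose that $|\gamma_i-r_i|\le\delta$ for all $i\notin A$, and that some $j\notin S$ attains $\max_{i\notin A}|\gamma_i|$. Then*
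$$g\,\|u\|\le\|r_A\|+2\sqrt k\,\delta .$$

**Proof.** Let $T=S\cup\{j\}$ and
$$v=r_T-u_T=(X_T^\top X_T/n-I)u_T+X_T^\top\epsilon/n .$$
RIP gives $\|X_T\|\le\sqrt{2n}$, and hence $\|v\|\le\zeta\|u\|+\sqrt2\,\kappa_\epsilon$.

Since $u_j=0$, we have $r_j=v_j$. Since $j$ attains the maximum, every $i\in R$ satisfies $|r_i|\le|v_j|+2\delta$. Therefore
$$
\begin{aligned}
\|u\|&\le\|r_A\|+\|r_R\|+\|v_S\|\\
&\le\|r_A\|+2\sqrt k\,\delta+\sqrt k\,|v_j|+\|v_S\|\\
&\le\|r_A\|+2\sqrt k\,\delta+\sqrt{k+1}\,\|v\|,
\end{aligned}
$$
where the last step is Cauchy–Schwarz. Finally, $k+1\le\min\{s+1,2k\}$ and (3) give
$$\sqrt{k+1}\,\|v\|\le\sqrt{s+1}\,\zeta\|u\|+2\sqrt k\,\kappa_\epsilon\le(1-g)\|u\| .\qquad\blacksquare$$

**Lemma 5 [Noise bounds].** *With probability at least $1-(4s+1)p_b$, the following hold in every round of SPriFed-OMP:*
$$\text{(i) }\ \|\epsilon\|\le\sqrt n\,\kappa_\epsilon,\qquad \text{(ii) }\ \|r_A\|\le\frac{\sqrt2\,n_s}{n}\|w\|,\qquad \text{(iii) }\ \max_{i\notin A}|\gamma_i-r_i|\le\frac{\sqrt2\,n_p}{n}\|w\| .$$

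**Proof.** We use union bounds and the tail bound $\Pr[|\mathcal N(0,1)|>t]\le2e^{-t^2/2}$.

(i) Except with probability $p_b$, all $n$ entries of $\epsilon$ have magnitude at most $\kappa_\epsilon$.

(ii) The matrix $H$ has fewer than $s^2$ entries. Except with probability $2sp_b$, they all have magnitude at most $\sqrt{2\log(s/p_b)}$. Bounding the operator norm by the Frobenius norm gives $\|H\|\le s\sqrt{2\log(s/p_b)}$. Now apply (1).

(iii) The vector $w$ depends on $Z$ through the earlier selections, so we first remove this dependence. Fix a feature $i$ and a round $l$. Run the algorithm again with the same noise, but with $i$ barred from selection. Let $w'$ be the value of $w$ in round $l$ of this run.

Row $i$ of $Z$ enters only the score of feature $i$, which the barred run never consults. Thus $w'$ is independent of that row, and $(Zw')_i/\|w'\|$ is standard normal. Except with probability $2p_b/p$,
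$$|(Zw')_i|\le\sqrt{2\log(p/p_b)}\,\|w'\| .$$
If the actual run has not selected $i$ before round $l$, the two runs have made the same selections, and so $w=w'$. A union bound over the $ps$ pairs $(i,l)$, together with (1), proves (iii) except with probability $2sp_b$. $\blacksquare$

## B Proof of Main Theorem 1

We work on the event of Lemma 5. Suppose that the algorithm selects a feature outside $S$, and consider the first round in which it does. In this round, $A\subsetneq S$.

**Step 1: Comparing $w$ with $u$.** Since $A$ misses at least one true feature, $\|\alpha_A\|^2\le\|\alpha\|^2-a^2$. Hence
$$\|w\|\le\sqrt{1+\|\alpha_A\|^2}+\|u_A\|\le Ka/2+\|u_A\| .$$
If $A$ is empty, then $\|u_A\|=0$. Otherwise $k\le s-1\le K^2/4$, because $\|\alpha\|^2\ge sa^2$. In both cases, (3) yields
$$\sqrt k\,\|w\|\le\frac K2\big(\|u_R\|+\|u_A\|\big)\le\frac K{\sqrt2}\|u\| . \tag{4}$$

**Step 2: The contradiction.** Lemmas 4 and 5, with $k\ge1$ and (4), give
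$$g\|u\|\le\frac{\sqrt2\,(n_s+2n_p)}{n}\sqrt k\,\|w\|\le\frac{K(n_s+2n_p)}{n}\|u\| .$$
Since $u\ne0$, Condition 1 implies $g\le\frac1{16}+\frac12=\frac9{16}$. But Conditions 2 and 3 give $g\ge1-\frac14-\frac18=\frac{10}{16}$, a contradiction.

Thus all $s$ selections lie in $S$. They are distinct, so the output is $S$. $\blacksquare$

## C Proof of Theorem 2

All limits are taken as $p\to\infty$, and $o_P(1)$ denotes a term tending to $0$ in probability. The choice of $n$ gives
$$\frac{\log p}n\to0,\qquad\rho\to0,\qquad\tau\to0,\qquad\tau\sqrt{2\log p}\to\frac{\sqrt2}\theta .$$

**Step 1: The design.** Fill $X$ with independent uniform signs. By Hoeffding's inequality, an average of $n$ such signs exceeds $t$ in magnitude with probability at most $2e^{-nt^2/2}$. Take $t=2\sqrt{(\log p)/n}$. Since $\binom p2\cdot2p^{-2}<1$, some $X$ has all off-diagonal entries of $X^\top X/n$ bounded by $t$ in magnitude. The diagonal entries equal $1$, so $\zeta\le st\to0$.

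Now take any sign matrices with $\zeta\to0$. Each coordinate of $X^\top\epsilon/n$ is a centered Gaussian with variance at most $1/n$, so $\|X^\top\epsilon/n\|_\infty=o_P(1)$. For every fit supported on $S$, RIP then gives
$$\|r-u\|_\infty\le\zeta\|u\|+o_P(1). \tag{5}$$

**Step 2: The run restricted to $S$.** Run the algorithm with the same noise, but bar every feature outside $S$. If the actual run outputs $S$, it coincides with this restricted run.

Since $s$ is fixed, there are boundedly many ordered subsets $A\subsetneq S$. For each of them, the matrix in the fitting step is $I+o_P(1)$ and the right-hand side is $\alpha_A+o_P(1)$. Hence $\tilde\alpha_A=\alpha_A+o_P(1)$. By (1), (5) and $\tau\to0$, we get $\gamma_i=\alpha_i+o_P(1)$ for $i\in S\setminus A$.

With probability tending to $1$, the restricted run therefore selects features in nonincreasing order of $|\alpha_i|$. In its last round, the remaining true feature has a score of magnitude $a+o_P(1)$, and
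$$\|w\|=Ka/2+o_P(1),\qquad\max_{j\notin S}|r_j|=o_P(1).$$

**Step 3: A false feature wins.** The restricted run is independent of the rows of $Z$ outside $S$. So, in its last round, the $p-s$ variables $(Zw)_j/\|w\|$ with $j\notin S$ are independent standard normals. The largest of their magnitudes is $(1+o_P(1))\sqrt{2\log p}$. Consequently,
$$\max_{j\notin S}|\gamma_j|=\frac{\sqrt2}\theta\cdot\frac{Ka}2+o_P(1).$$
The limit exceeds $a$, because $\theta<K/\sqrt2$. Thus, with probability tending to $1$, a false feature outscores the last true one, and the actual run cannot coincide with the restricted run. $\blacksquare$

## D Proof of Theorem 3

The fitting step is unchanged, so parts (i) and (ii) of Lemma 5 still hold except with probability $(2s+1)p_b$. Except with further probability $2sp_b$, every entry of $Z$ has magnitude at most $\sqrt{2\log(p/p_b)}$. Then $\|\gamma-r\|_\infty\le\sqrt2Bn_p/n$ in every round.

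At a first wrong selection, Lemma 4 together with (3), (4) and Condition 1 would give
$$g\le\frac{Kn_s+2\sqrt2\,Bn_p/a}{n}\le\frac1{4(\sqrt s+1)} .$$
But Conditions 2 and 3 give
$$(\sqrt s+1)\,g\ \ge\ \sqrt s+1-\sqrt{s+1}-\tfrac13\ \ge\ 2-\sqrt2-\tfrac13\ >\ \tfrac14 .$$
Hence no wrong selection occurs, and the output is $S$. $\blacksquare$
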